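# Wishart Matrix Moments and the Convex Order

Claude

*Autonomous unpublished manuscript*

---

ABSTRACT

Every matrix moment of a real Wishart matrix is at least its non-crossing part, which is a moment of the matrix Marchenko–Pastur law. We ask whether this sign is a property of monomials or a consequence of convexity.

The matrix inequality does not extend to convex functions, but its trace does. There is a universal constant $C$ such that, for every dimension $r$, covariance matrix $P$, sample size $N\ge r+C$ and convex function $f$, the mean of $\mathrm{Tr}f(P_N)$ is at least its Marchenko–Pastur value, with no error term. The same holds for $r>N$ under a mild condition on the tail of the spectrum of $P$, and two weaker forms hold without any condition. We deduce exact worst-case errors for the Marchenko–Pastur approximation, and a convex order between deformed Gaussian orthogonal ensembles and free convolutions in every dimension. The complex analogue is false.

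---

# 1 Introduction

Consider independent centered Gaussian column vectors $X_1,\dots,X_N$ in $\mathbb R^r$ with covariance matrix $P>0$, and the Wishart matrix

$$P_N=\frac1N\sum_{1\le i\le N}X_iX_i'.$$

Bishop, Del Moral and Niclas [5] identified the dominant part of the matrix moment $\mathbb E(P_N^n)$ as a sum over non-crossing partitions. This gives a matrix version of the Marchenko–Pastur law [13]. In the Isserlis expansion each pairing contributes a non-negative multiple of a power of $P$, so the remainder is positive semi-definite. For example, it is the last term in

$$\mathbb E(P_N^2)=P^2+\frac1N\,\mathrm{Tr}(P)\,P+\frac1N\,P^2. \tag{1.1}$$

Counting pairings says nothing about square roots, logarithms, regularized inverses or thresholding functions. This article asks whether the Marchenko–Pastur approximation errs on the same side for all convex functions, at finite $N$ and $r$.

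## 1.1 Organisation

Sections 1.2 and 1.3 present the models and the results. Section 2 collects three lemmas about a kernel on the real line. Section 3 interpolates between the Wishart matrix and its non-crossing approximation. Section 4 shows that the derivative of the interpolation has a sign. The main results are proved in Section 5, and the lemmas of Section 2 in the Appendix.

## 1.2 Description of the models

Let $p_1\ge\dots\ge p_r>0$ be the eigenvalues of $P$, and put $p_i=0$ for $i>r$. The Marchenko–Pastur equation

$$z=\frac1{\mathcal G(z)}+\frac1N\sum_i\frac{p_i}{1-p_i\,\mathcal G(z)}\tag{1.2}$$

has a unique solution among Cauchy transforms of probability measures on $[0,\infty)$. It defines a positive matrix-valued measure $\mathsf M$, and a measure $\mu_{P,N}$ of mass $r$, by

$$\int\frac{\mathsf M(dx)}{z-x}=\frac1z\,\big(I-\mathcal G(z)P\big)^{-1},\qquad \mu_{P,N}:=\mathrm{Tr}\,\mathsf M;$$

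see [11, 14]. The function $N\mathcal G$ is the Cauchy transform of $\mu_{P,N}+(N-r)\delta_0$. By the recursion (3.19) of [5], the $n$-th moment of $\mathsf M$ is the non-crossing polynomial $\sum_mN^{m-n}\Sigma^\circ_{n,m}(P)$ of that paper.

We study the bias

$$\mathsf B(f):=\mathbb E\,\mathrm{Tr}f(P_N)-\int f\,d\mu_{P,N},\qquad D(c):=\mathsf B\big((\cdot-c)_+\big).$$

The bias vanishes on affine functions. Hence $D$ vanishes for $c\le0$. It is continuous, it decays exponentially, and

$$\mathsf B(f)=\int_0^\infty f''(c)\,D(c)\,dc\tag{1.3}$$

whenever $f''$ is continuous with polynomial growth. Our hypotheses use the non-decreasing function

$$\Lambda(c):=\min_{k\,:\,p_k>p_{k+1}}\Big[\,|N-k|+\sum_{i>k}\frac{p_i^2}{p_k^2}+\frac1{p_k}\Big(Nc-\sum_{i>k}p_i\Big)_+\Big].$$

Convex functions are taken to be lower semi-continuous on $[0,\infty)$, with values in $(-\infty,\infty]$.

## 1.3 Statement of the main results

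**Theorem 1.1.** There is a universal integer $C\ge1$ with the following property. If $\Lambda(0)\ge C$, then every convex function $f$ satisfies

$$\mathbb E\,\mathrm{Tr}f(P_N)\ \ge\ \int f\,d\mu_{P,N}.\tag{1.4}$$

The hypothesis holds in each of the following cases:

- $N\ge r+C$, with $P$ arbitrary;
- $r\ge N+C+C(p_1/p_r)^2$;
- $p_i=i^{-\gamma}$ with $\gamma>0$, $r\ge2N$, and $N$ larger than a constant depending on $\gamma$.

In these cases the Marchenko–Pastur value is a lower bound for the means of $\mathrm{Tr}(t+P_N)^{-1}$, $\mathrm{Tr}\,e^{\pm tP_N}$ and $\mathrm{Tr}(P_N-t)_+$, for $t>0$. It is an upper bound for the means of $\mathrm{Tr}\sqrt{P_N}$ and $\log\det(I+tP_N)$. By Strassen's theorem [16], a uniformly chosen eigenvalue of $P_N$ is distributed as a Marchenko–Pastur variable plus a conditionally centered noise.

The next result needs no hypothesis.

**Theorem 1.2.** Let $N$, $r$ and $P$ be arbitrary, and let $C$ be as above.

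1. We have $D(c)\ge0$ whenever $\Lambda(c)\ge C$. In particular, put $k=\max(1,N-C)$. Then (1.4) holds for every convex $f$ that is affine on $\big[0,\,N^{-1}(Cp_k+\sum_{i>k}p_i)\big]$.
2. Replace the numbers $p_i$ with $i\ge 1$ and $N-C<i\le N+C$ by their average, and let $\widetilde P$ have the resulting non-zero eigenvalues. Then $\mathbb E\,\mathrm{Tr}f(P_N)\ge\int f\,d\mu_{\widetilde P,N}$ for every convex $f$ with $f(0)=0$.

The sign of the bias also determines its worst-case size.

**Corollary 1.3.** If $\Lambda(0)\ge C$, there is a random variable $\Theta\ge0$ such that, for all $f$ as in (1.3),

$$\mathsf B(f)=\frac{\mathrm{Tr}(P^2)}{2N}\ \mathbb Ef''(\Theta).\qquad\text{In particular}\qquad\sup_{|f''|\le1}|\mathsf B(f)|=\frac{\mathrm{Tr}(P^2)}{2N}.$$

If $N\ge r+C$, then for every $P$,

$$\sup_{x^2|f''(x)|\le1}|\mathsf B(f)|=\sum_{j=N-r+1}^N\Big(\int_{j-1}^j\log t\,dt-\mathbb E\log\chi^2_j\Big)\le\frac r{2(N-r)}.$$

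Let $\mathcal H$ be the Gaussian orthogonal ensemble with unit off-diagonal variance, which is the limit of $\sqrt N(P_N-I)$ when $P=I$. Let $\mathrm{sc}_r$ be the centered semi-circle law of variance $r$.

**Corollary 1.4.** For every $r\ge1$, every symmetric $(r\times r)$-matrix $A$ with empirical spectral distribution $\mu_A$, and every convex $f$ on $\mathbb R$,

$$r^{-1}\,\mathbb E\,\mathrm{Tr}f(A+\mathcal H)\ \ge\ \int f\,d(\mu_A\boxplus\mathrm{sc}_r).$$

Both the trace and the real field matter.

**Proposition 1.5.** For $r=2$ and every $N\ge3$, the matrix inequality $\mathbb Ef(P_N)\ge\int f\,d\mathsf M$ fails for some $P$ and some operator convex $f$. For complex Wishart matrices, (1.4) fails for some convex $f$, whatever $N$, $r$ and $P$.

We have not computed $C$. We expect (1.4) to hold with no condition on $\Lambda$, but we do not prove this. The obstruction to our method is described at the end of Section 4.

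We now compare these statements with earlier work. Bai and Silverstein [1] computed the limit of $\mathsf B(f)$ for analytic $f$ when $r/N$ converges. For $P=I$ the limit is half the difference between the average of $f$ at the two spectral edges and its arcsine average, which is non-negative for convex $f$. Najim and Yao [14] extended the asymptotics to functions of class $C^{18}$. At finite size and for $P=I$, Brailovskaya and van Handel [6] obtained sharp estimates of integer moments. Baslingker and Dan [3] proved monotonicity in the dimension for real powers of isotropic complex Wishart matrices.

The closest result in spirit is due to Heinävaara [12]: classical convolution dominates free convolution on functions with non-negative fourth derivative. Soong [15] studies higher-order convex orders under free convolutions. We know of no earlier comparison, at finite size and over all convex functions, between a Wishart matrix and its Marchenko–Pastur law.

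Interpolation between Gaussian and free models is an established method [2, 8]. Our version combines Bru's Wishart process [7] with the addition of rows, as in the complex minor processes of [10]. The equations involved extend the information-plus-noise equation [9], and lemma 3.2 follows Biane's treatment of the semi-circular convolution [4]. The new ingredients are a path along which the Gaussian and free parts commute, and the pointwise inequality of Section 4.

# 2 Some preliminary results

All constants, including those in $O(\cdot)$, are universal. Fix $\omega=a+ib$ with $b>0$ and put $R=|\omega|$. For real $u$ write

$$g_u=\frac1{\omega-u}=\gamma_u\,e^{-i\theta_u},\qquad\gamma_u>0,\quad0<\theta_u<\pi.$$

We also regard $g_u$ as a function of $\omega$. Integrals $\int_\omega^\infty$ run along the vertical half-line. Define

$$\kappa(u,v):=\gamma_u^3\gamma_v^3\,\phi(\theta_u-\theta_v),\qquad\phi(\delta):=\frac3{\sin^3\delta}\int_0^\delta\sin^2t\,dt,\qquad\phi(0):=1,$$

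and the real-bilinear form

$$\mathcal B(Q_1,Q_2):=b\,\mathrm{Re}\big(Q_1(\omega)\overline{Q_2(\omega)}\big)+\mathrm{Im}\int_\omega^\infty Q_1Q_2 .$$

**Lemma 2.1.** For all real $u,v$,

$$\mathcal B(g_u,g_v)=-\tfrac23\,b^3(u-v)^2\kappa(u,v),\qquad\kappa(u,v)\ge\gamma_u^3\gamma_v^3,\qquad|\partial_v\log\kappa(u,v)|\le3\gamma_v.$$

For real $\lambda$ and a real rational function $\Phi=O(\omega)$ with real poles, put

$$\mathcal F_\lambda[\Phi]:=-\frac3{4b^3}\Big(\mathrm{Im}\int_\omega^\infty g_\lambda^2\,\Phi'+\gamma_\lambda^2\,\mathrm{Im}\,\Phi(\omega)\Big).$$

This functional vanishes on affine functions. Since $(\lambda-u)g_\lambda g_u=g_\lambda-g_u$, lemma 2.1 gives

$$\mathcal F_\lambda[g_u]=\frac3{4b^3}\,\mathcal B(g_\lambda g_u,g_\lambda g_u)=\kappa(\lambda,u).\tag{2.1}$$

Let $\tilde\kappa(u):=u\,\kappa(\lambda,u)$, and let $\tilde\kappa[u,v]$ be its divided difference. Set

$$\rho_u:=(R+u)\gamma_u^2,\qquad\Gamma_\lambda(u,v):=\tilde\kappa(u)\rho_v+\tilde\kappa(v)\rho_u+\tilde\kappa[u,v].$$

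**Lemma 2.2.** There is $c_0\in(0,1]$ such that for all $u,v\ge0$,

$$\Gamma_\lambda(u,v)\ge c_0\,R\,\gamma_\lambda^3\,(R+u)\gamma_u^3\,\gamma_v^2.\tag{2.2}$$

If moreover $R\gamma_u\ge K\ge2$, then

$$\Gamma_\lambda(u,v)\ge\big(2+2\cdot1_{u=v}-O(1/K)\big)\,R^2\gamma_v^2\,\kappa(\lambda,u).\tag{2.3}$$

For a finitely supported probability measure $\nu$ on $\mathbb R$, put

$$\mathcal E_1:=\int(\xi-\lambda)^2\kappa(\lambda,\xi)\,d\nu,\qquad\mathcal E_2:=\iint(\xi-\xi')^2\kappa(\xi,\xi')\,d\nu\,d\nu,\qquad E:=\int(\lambda-\xi)\,g_\xi\,d\nu .$$

**Lemma 2.3.** There is $\epsilon_0>0$ such that

$$\gamma_\lambda\int|\xi-\lambda|\,d\nu\le\epsilon_0\quad\Longrightarrow\quad\mathcal E_2-\mathcal E_1\ \ge\ \tfrac18\,\mathcal E_1-\tfrac54\,\gamma_\lambda^4|E|^2 .$$

# 3 Interpolation formulae

## 3.1 A moment identity

Let $\mathsf X$ be an $(r\times N)$-matrix with independent centered Gaussian entries, of variance $p_i$ in row $i$. The non-zero eigenvalues of $\mathsf X'\mathsf X$ are distributed as those of $NP_N$.

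We split $P=(P-s)_++\min(P,s)$, keep the first part Gaussian, and treat the second by the non-crossing approximation. The second part is scalar on the range of the first, so only eigenvalues will appear.

For $p_{k+1}<s<p_k$, let $Y=Y_s$ be a $(k\times N)$-matrix with independent centered Gaussian entries, of variance $p_i-s$ in row $i$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $Y'Y$. Almost surely the first $d:=\min(k,N)$ are positive and simple, and we assume this. Put $g_l:=g_{\lambda_l}$, $h:=\sum_{l\le N}g_l$ and $q_i:=s-p_i$. Sums over $i$ now run over $k<i\le r$. Define

$$Z(\omega,h):=\omega(1+sh)^2+s(k-N)(1+sh)+\sum_i\Big(p_i+\frac{p_i^2\,h}{1+q_ih}\Big),\qquad\mathsf z(\omega):=Z(\omega,h(\omega)).$$

Since $\mathsf z(\omega)=\omega+O(1)$, it has an inverse $\omega(z)$ near infinity. With $Z_h:=\partial Z/\partial h$, set

$$\mathcal K_s(z):=\sum_{j\le d}\lambda_j\int_{\omega(z)}^\infty\big(g_j^2\,\mathsf z'+2\,g_j^4\,Z_h\big).\tag{3.1}$$

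**Proposition 3.1.** As formal series in $1/z$,

$$\int\frac{N\,D(c/N)}{z-c}\,dc=\int_0^{p_1}\mathbb E\,\mathcal K_s(z)\,ds .$$

*Proof.* Consider

$$L:=\log\det(\omega-Y'Y)+(k-N)\log(1-sG)+\sum_i\log(1-p_iG)+G\Big(z-\frac\omega{1-sG}\Big).$$

The equation $\partial_\omega L=0$ reads $G=h/(1+sh)$, and $\partial_GL=0$ then reads $z=\mathsf z(\omega)$. We evaluate $L$ at this critical point. By series reversion, $L-N\log z$ is a series in $1/z$ without constant term, with coefficients polynomial in $(s,Y)$.

By stationarity,

$$\partial_zL=G,\qquad\partial_sL=-(k-N)h-\omega h^2,\qquad\nabla_YL=-2Y(\omega-Y'Y)^{-1}.$$

At fixed $\omega$, half the divergence of the last expression is

$$-kh-h\sum_j\lambda_jg_j-\sum_j\lambda_jg_j^2=\partial_sL-\sum_j\lambda_jg_j^2 .$$

The dependence of $\omega$ on $Y$ adds $\frac12\langle\nabla_Yh,\nabla_Y\omega\rangle$. Here $\nabla_Yh=2Y(\omega-Y'Y)^{-2}$ is taken at fixed $\omega$, and $\nabla_Y\omega=-Z_h\nabla_Yh/\mathsf z'$. Therefore

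$$\big(\tfrac12\Delta_Y-\partial_s\big)L=-\sum_j\lambda_j\big(g_j^2+2g_j^4Z_h/\mathsf z'\big)=\mathcal K_s'(z).$$

The heat equation, applied to each coefficient, gives $\frac d{ds}\mathbb EL=-\mathbb E\mathcal K_s'$.

At $s=p_k$ the rows with $p_i=s$ vanish. Moving such a row from $Y$ to the sum over $i$ leaves $L$ unchanged, so $\mathbb EL$ is continuous in $s$.

At $s=0$ we have $L=\log\det(z-\mathsf X'\mathsf X)$. At $s=p_1$ we have $Y=0$, and the critical point equations reduce to $z=N/G+\sum_{i\le r}p_i/(1-p_iG)$. Thus $G=\mathcal G(z/N)$ there, and $L$ is the Marchenko–Pastur value of the same log-determinant. The difference of the two endpoint means is $-\int ND(c/N)(z-c)^{-2}dc$. It remains to integrate in $z$. □

## 3.2 Boundary values

The function $\mathcal K_s$ is invariant under a common scaling of $z$, $s$, $p_i$ and $\lambda_l$. Until the end of Section 4 we take $s=1$, so that $0<q_i<1$.

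For $\omega$ in the upper half-plane $\mathbb C^+$, write $\gamma_l=|g_l|$ and

$$\alpha:=|N-k|,\qquad U:=1-\sum_{l\le d}\lambda_l\gamma_l^2,\qquad\chi:=R^2\sum_{l\le d}\gamma_l^2,\qquad\Pi:=\sum_i\frac{p_i^2}{|1+q_ih|^2}.$$

Put $x:=R^2\sum_{l\le N}\gamma_l^2$ and $y:=x+k-N+\Pi$. Thus

$$(x,y)=\begin{cases}(\chi+\alpha,\ \chi+\Pi)&k<N,\\(\chi,\ \chi+\alpha+\Pi)&k\ge N,\end{cases}\qquad n:=x+y=2\chi+\alpha+\Pi.\tag{3.2}$$

Let $S:=\sum_{l\le d}g_l$. Since $\omega g_l=(R^2-\lambda_l\omega)\gamma_l^2$, we have

$$\omega(1+h)=U\omega+x,\qquad\omega(1+S)=U\omega+\chi.\tag{3.3}$$

Write $\mathsf z=\mathsf z_0+\sum_i(p_i+p_i^2\Phi_i)$, with $\Phi_i:=h/(1+q_ih)$ and

$$\mathsf z_0=\omega(1+S)^2+\alpha(1+S)=\omega^{-1}(U\omega+x)(U\omega+x+k-N).\tag{3.4}$$

As $\mathrm{Im}\,\Phi_i=-b\,xR^{-2}|1+q_ih|^{-2}$, we obtain

$$\mathrm{Im}\,\mathsf z=b\,\big(U^2-xy/R^2\big).\tag{3.5}$$

**Lemma 3.2.** The map $\mathsf z$ is a conformal bijection from $\mathcal U:=\{\omega\in\mathbb C^+:U>0,\ \mathrm{Im}\,\mathsf z>0\}$ onto $\mathbb C^+$. The inverse $\omega(z)$ and the function $\mathcal K_s$ extend continuously to $\mathbb R$.

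*Proof.* The finite poles of $\mathsf z$, and of the integrand in (3.1), are among $\lambda_1,\dots,\lambda_d$ and the zeros of the functions $1+q_ih$. All these points are real. The closure of $\mathcal U$ avoids them: near the former $U\to-\infty$, and near the latter $xy/R^2\to\infty$, whereas $0<U\le1$ on $\mathcal U$.

By (3.5), $U=0$ and $b>0$ force $\mathrm{Im}\,\mathsf z<0$. Hence $\mathsf z$ is real on $\partial\mathcal U$, and $\mathsf z:\mathcal U\to\mathbb C^+$ is proper. Its degree is one, since for large $t$ the point $it$ has exactly one preimage in $\mathcal U$. At a real point, the cluster set of the inverse is connected and is contained in a fibre of a rational function. It is therefore a single point. □

For real $c$, put $\mathcal I_s(c):=-\mathrm{Im}\,\mathcal K_s(c)$. Define $\mathcal J_s(c)$ in the same way, omitting the term $2g_j^4Z_h$ from (3.1). Both primitives have real Laurent series at infinity, so $\mathcal I_s$ and $\mathcal J_s$ have compact support. Cauchy's formula gives

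$$\mathcal K_s(z)=\frac1\pi\int\frac{\mathcal I_s(c)}{z-c}\,dc,\qquad\frac1\pi\int\mathcal J_s(c)\,dc=\sum_j\lambda_j .\tag{3.6}$$

Both functions are constant on every interval on which $\omega(c)$ is real.

# 4 Positivity estimates

**Theorem 4.1.** There are universal constants $n_0$ and $C_1$ such that the following hold at every real $c$ with $\omega=\omega(c)\in\mathbb C^+$.

1. $\alpha+\sum_ip_i^2+|c-\sum_ip_i|\le7n$.
2. If $n\ge n_0$, then $\mathcal I_s(c)\ge0$.
3. In all cases $\mathcal J_s(c)\ge0$ and $\mathcal I_s(c)\ge-\mathcal J_s(c)-C_1$.

Fix such a $c$ for the whole section. By (3.2) and (3.5),

$$0<U\le1,\qquad UR=\sqrt{xy}\ge\chi,\qquad\gamma_l^2\le\frac{U^2\chi}{xy}\le\frac{2U^2}n\quad(l\le d).\tag{4.1}$$

## 4.1 An exact decomposition

Fix $i$ and $j\le d$, and abbreviate $q=q_i$ and $\lambda=\lambda_j$. The zeros $\xi$ of $1+qh$ are real and simple, and at most one is negative. Give each the weights

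$$\sigma(\xi):=\Big(\sum_{l\le N}(\xi-\lambda_l)^{-2}\Big)^{-1},\qquad\nu(\xi):=\frac{\sigma(\xi)}{(\xi-\lambda)^2}.$$

Partial fractions give

$$q^2\Phi_i=q-\frac q{1+qh}=\int g_\xi\,d\sigma,\qquad\frac{q\,g_j}{1+qh}=\int(\lambda-\xi)\,g_\xi\,d\nu .\tag{4.2}$$

Letting $\omega\to\lambda$ and $\omega\to\infty$ in the second identity shows that $\nu$ is a probability measure with $\int(\lambda-\xi)\,d\nu=q$. Let $\mathcal E_1^{ij}$, $\mathcal E_2^{ij}$ and $E^{ij}$ be the quantities of lemma 2.3 for this pair $(\lambda,\nu)$. Also put

$$A_m:=\sum_l\lambda_l\gamma_l^m,\qquad A_*:=\sum_l\lambda_l\gamma_l^4\,(a-\lambda_l),\qquad\Gamma_j:=\sum_{l,l'\le d}\Gamma_{\lambda_j}(\lambda_l,\lambda_{l'}),$$

$$W_j:=\sum_{l\le d}\big[2(U-\chi/R)\lambda_l+\alpha\big]\,\kappa(\lambda_j,\lambda_l)+\Gamma_j .\tag{4.3}$$

**Lemma 4.2.** We have

$$\frac{3\,\mathcal J_s(c)}{4b^3}=\sum_j\lambda_j\Big[W_j+\sum_i\frac{p_i^2}{q_i^2}\,\mathcal E_1^{ij}\Big]\tag{4.4}$$

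and

$$\frac{3\,\mathcal I_s(c)}{4b^3}=2A_*A_4+\sum_j\lambda_j\Big[\frac{3(Ua+n/2)}{b^2}\gamma_j^4-(4U\lambda_j+4\chi+2\alpha)\gamma_j^6+W_j+\sum_i\frac{p_i^2}{q_i^2}\big(\mathcal E_2^{ij}-\mathcal E_1^{ij}\big)\Big].\tag{4.5}$$

*Proof.* Since $\mathrm{Im}\,\mathsf z(\omega)=0$, the left side of (4.4) is $\sum_j\lambda_j\mathcal F_{\lambda_j}[\mathsf z]$. By (2.1) and (4.2), $\mathcal F_{\lambda_j}[\Phi_i]=\mathcal E_1^{ij}/q_i^2$. The identities $\omega g_u=1+ug_u$ and $\omega g_ug_v=(ug_u-vg_v)/(u-v)$ give

$$\mathcal F_{\lambda_j}[\mathsf z_0]=\sum_{l\le d}(2\lambda_l+\alpha)\,\kappa(\lambda_j,\lambda_l)+\sum_{l,l'\le d}\tilde\kappa[\lambda_l,\lambda_{l'}].$$

This equals $W_j$, because

$$1=(U-\chi/R)+\sum_{l\le d}\rho_{\lambda_l}.\tag{4.6}$$

This proves (4.4).

Next, $Z_h=2w+\sum_ip_i^2(1+q_ih)^{-2}$ with $w:=\omega(1+S)+\alpha/2$. Since $w'''=-6\sum_j\lambda_jg_j^4$, the term $2w$ contributes to $\mathcal I_s-\mathcal J_s$ the amount

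$$\tfrac23\,\mathrm{Im}\int_\omega^\infty ww'''=\tfrac13\,\mathrm{Im}\big(w'^2-2ww''\big).$$

At the point $\omega$, with $V:=\chi+\alpha/2$,

$$w=U\omega+V,\qquad w'=U+2b^2A_4+2ibA_*,\qquad ww''=2\sum_j\lambda_j\big[(U\lambda_j+V)g_j^3+Ug_j^2\big].$$

We have $\mathrm{Im}\,g_j^2=-2b\gamma_j^4(a-\lambda_j)$ and $\mathrm{Im}\,g_j^3=4b^3\gamma_j^6-3b\gamma_j^4$. So the contribution is

$$4b(Ua+V)A_4-\tfrac{16}3b^3\sum_j\lambda_j(U\lambda_j+V)\gamma_j^6+\tfrac83b^3A_*A_4 .$$

Finally let $Q:=g_j^2/(1+q_ih)$. By (4.2), $q_iQ=g_j-\int g_\xi\,d\nu$. Lemma 2.1 gives

$$-2\,\mathrm{Im}\int_\omega^\infty Q^2=2b|Q|^2-2\mathcal B(Q,Q)=\frac{2b\gamma_j^4}{|1+q_ih|^2}-\frac{4b^3}{3q_i^2}\big(2\mathcal E_1^{ij}-\mathcal E_2^{ij}\big).$$

Multiply by $\lambda_jp_i^2$, add all the contributions, and use $V+\Pi/2=n/2$. □

## 4.2 Concentration of the measures $\nu$

**Lemma 4.3.** For all $i$ and $j\le d$ we have $\gamma_j\int|\xi-\lambda_j|\,d\nu=O(n^{-1/2}+n^{-1})$. If $k<N$, then also

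$$\gamma_j^4\,|E^{ij}|^2\le(R\gamma_j)^2\big(3R\gamma_j/\alpha+2\sqrt{2/n}\big)\,\mathcal E_1^{ij}.\tag{4.7}$$

*Proof.* We drop the indices. Since $\int(\lambda-\xi)\,d\nu>0$, it suffices for the first claim to bound $\gamma\int(\lambda-\xi)_+d\nu$.

Suppose there is a zero $\xi_0<-R$. Then $\lambda_l-\xi_0\ge1/\gamma_l$, so

$$\frac{|\xi_0|}{\sigma(\xi_0)}=\frac1q-\sum_l\frac{\lambda_l}{(\lambda_l-\xi_0)^2}\ge U.\tag{4.8}$$

By (4.1), this zero contributes at most $\gamma/U\le\sqrt{2/n}$.

For the other zeros, let $\omega^*=\omega$ if $a\ge0$, and $\omega^*=iR$ otherwise. Let $x^*$ and $U^*$ be the values of $x$ and $U$ at $\omega^*$. Taking imaginary parts in (4.2) and using (3.3), we get

$$\varepsilon^2:=\int\frac{d\sigma}{|\omega^*-\xi|^2}=\frac{x^*}{\big|(1/q-1+U^*)\,\omega^*+x^*\big|^2}.$$

We claim that $\varepsilon^2\le17/n$. If $a\ge0$, the denominator is at least $U^2R^2+x^2=xn$. If $a<0$, then $x\le x^*\le2x$ and

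$$R(U-U^*)=R\sum_l\frac{2|a|\lambda_l^2\gamma_l^2}{R^2+\lambda_l^2}\le2x .$$

For $y\le16x$ we use $\varepsilon^2\le1/x$. For $y>16x$ we have $RU^*\ge\frac12\sqrt{xy}$, so $\varepsilon^2\le8/y$. The claim follows.

Let $-R\le\xi\le\lambda$ and $u:=\gamma(\lambda-\xi)$. Then $u\le1+2R\gamma\le1+2\sqrt n$. Since $|\omega^*-\lambda|\le1/\gamma$, the ratio $e:=(\lambda-\xi)/|\omega^*-\xi|$ is at least $u/(1+u)$. Hence $u\le e+(1+u)e^2$. These zeros therefore contribute at most $\varepsilon+(2+2\sqrt n)\varepsilon^2$, which proves the first claim.

If $k<N$, then $q/(1+qh)$ vanishes at the origin, with derivative $1/\alpha$. By (4.2),

$$\int\frac{d\sigma}\xi=-q,\qquad\int\frac{d\sigma}{\xi^2}=\frac1\alpha,\qquad E=-\omega g_\lambda\int\frac{g_\xi}\xi\,d\sigma .$$

The Cauchy–Schwarz inequality and lemma 2.1 give

$$\gamma^4|E|^2\le R^2\gamma^6\int\gamma_\xi^3\,d\sigma\int\frac{R+|\xi|}{\xi^2}\,d\sigma\le(R\gamma)^2\,\mathcal E_1\ \gamma\Big(\frac R\alpha+\frac{2\sigma(\xi_0)}{|\xi_0|}\Big),$$

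where $\xi_0$ is the negative zero. The ratio $\sigma(\xi_0)/|\xi_0|$ is at most $R/\alpha$ if $|\xi_0|\le R$. Otherwise it is at most $1/U$, by (4.8). Now (4.7) follows from (4.1). □

## 4.3 Proof of theorem 4.1

**First assertion.** Let $\vartheta:=1+\sqrt{x/y}$, so that $\vartheta^2y\le2n$. By (3.3) and (4.1), both $|h|$ and $|1+q_ih|$ are at most $1+x/R\le\vartheta$. Hence both $\sum_ip_i^2$ and $\sum_ip_i^2|\Phi_i|$ are at most $\vartheta^2\Pi\le2n$. By (3.4) and (4.1), $|\mathsf z_0|\le(\sqrt x+\sqrt y)^2\le2n$. So $|c-\sum_ip_i|\le4n$. Finally $\alpha\le n$.

**Second assertion.** By (2.2) and $(R+\lambda_l)\gamma_l\ge1$,

$$\Gamma_j\ge c_0\,\gamma_j^3\,\frac\chi R\,\max\Big(A_3,\frac\chi{R^2}\Big),\qquad\text{hence}\qquad W_j\ge c_0\,U\gamma_j^3A_3 .\tag{4.9}$$

By (4.1), $2|A_*|A_4\le2\sqrt{2/n}\ UA_3^2$. For large $n$ this is at most $\frac1{10}\sum_j\lambda_jW_j$. It is therefore enough to prove that each bracket in (4.5) is non-negative when $W_j$ is replaced by $\frac9{10}W_j$. Denote this modified bracket by $\gamma_j^6\,T_j$.

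Put $t:=\lambda_j/R$, $M:=\max(x,y)$ and $m:=\min(x,y)$. By (4.1),

$$Ua+n/2=\tfrac12\,\big|\sqrt M+\sqrt m\,\omega/R\big|^2 .$$

The product $(\sqrt M+\sqrt m\,\omega/R)(\bar\omega-\lambda_j)$ has imaginary part $-b(\sqrt M+t\sqrt m)$. Therefore

$$\frac{3(Ua+n/2)}{b^2\gamma_j^2}\ge\tfrac32\big(\sqrt M+t\sqrt m\big)^2=\tfrac32(M+t^2m)+3U\lambda_j .$$

For large $n$, lemmas 4.3 and 2.3 and the identity (4.2) give

$$\sum_i\frac{p_i^2}{q_i^2}\big(\mathcal E_2^{ij}-\mathcal E_1^{ij}\big)\ge-\tfrac54\,\gamma_j^6\,\Pi_j$$

with $\Pi_j=\Pi$. We may take $\Pi_j=0$ when $k<N$ and the coefficient of $\mathcal E_1^{ij}$ in (4.7) is at most $1/10$.

Keep only the term $l=j$ of the first sum in (4.3), and use $U\lambda_j\ge t\chi$. This gives

$$T_j\ \ge\ \tfrac32(M+t^2m)-(4+t)\chi-\tfrac{11}{10}\alpha-\tfrac54\Pi_j+\tfrac9{10}\,\Gamma_j/\gamma_j^6 .\tag{4.10}$$

*Case $R\gamma_j\ge K$.* Here $|t-1|\le1/K$. Keeping the terms of $\Gamma_j$ with $l=j$ or $l'=j$, we get $\Gamma_j\ge(4-O(1/K))\,\chi\gamma_j^6$ from (2.3). Hence

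$$T_j\ge\tfrac85\chi+\tfrac25\alpha+\tfrac14\Pi-O(n/K)\ge n/4-O(n/K).$$

We fix a universal $K$ for which this is non-negative.

*Case $R\gamma_j<K$.* By (4.9), $\Gamma_j/\gamma_j^6\ge c_0\chi^2/K^3$. Since $m\ge\chi$ and $\frac32t^2-t\ge-\frac16$, (4.10) gives

$$T_j\ge\Big[\tfrac32(M-\chi)-\tfrac{11}{10}\alpha-\tfrac54\Pi_j\Big]-3\chi+\frac{9c_0}{10K^3}\,\chi^2 .$$

Let $\alpha_0:=60K^3$, and take $n$ so large that $2K^2\sqrt{2/n}\le1/20$. The square bracket is then at least $\frac15(\alpha+\Pi)-2\alpha_0$, for the following reasons.

- If $k\ge N$, then $M-\chi=\alpha+\Pi$.
- If $k<N$ and $\alpha<\alpha_0$, then $M-\chi\ge\Pi$.
- If $k<N$ and $\alpha\ge\alpha_0$, then $M-\chi=\max(\alpha,\Pi)$, and $\Pi_j=0$ by (4.7).

The quadratic term in $\chi$ dominates the linear one up to a constant. Thus $T_j\ge n/5-O(1)$, which is non-negative for $n\ge n_0$.

**Third assertion.** The inequality $\mathcal J_s\ge0$ follows from (4.4) and (4.9). For the bound on $\mathcal I_s$ we may assume $n<n_0$. In (4.5), discard the non-negative terms containing $Ua+n/2$, $W_j$ and $\mathcal E_2^{ij}$. Using $b\gamma_j\le1$ and $A_2\le1$, we find

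$$\mathcal I_s\ge-\mathcal J_s-\tfrac83-\tfrac43\max_{j\le d}\,(4\lambda_j\gamma_j+2n\gamma_j).$$

Here $\lambda_j\gamma_j\le1+\sqrt n$, and $\gamma_j\le\rho_{\lambda_j}\le1$ by (4.6). □

**Remark.** Some lower bound on $n$ is needed in the second assertion. Take $k=r=1$ and let $\lambda_1\to0$. Then $R\to\sqrt{1+\alpha}$, and with $\theta=\arg\omega$ formula (4.5) gives

$$\mathcal I_s/\lambda_1\longrightarrow R^{-3}\sin\theta\ \big[\,4(1+\alpha/3)\cos^2\theta+4R\cos\theta+2\alpha/3\,\big].$$

This changes sign when $\alpha\le2$. So the pointwise argument cannot cover all nearly square matrices. It does not follow that (1.4) fails for them.

# 5 Proof of the main results

## 5.1 Proof of theorems 1.1 and 1.2

Take an integer $C\ge7n_0$, and return to general $s\in(p_{k+1},p_k)$.

The functions $\mathcal I_s$ and $\mathcal J_s$ are continuous, compactly supported, and constant on intervals where $\omega(c)$ is real. So their values at any $c$ are either zero, or limits of values at points $c'\ge c$ with $\omega(c')\in\mathbb C^+$. The same is true with $c'\le c$. Theorem 4.1 therefore yields three facts:

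- $\mathcal I_s(Nc)\ge0$ whenever $\Lambda(c)\ge C$;
- $\mathcal I_s\ge0$ outside a compact interval that depends only on $P$;
- $\mathcal J_s\ge0$ and $\mathcal I_s\ge-\mathcal J_s-C_1$ everywhere.

Let $D^\pm(c):=\pi^{-1}\int_0^{p_1}\mathbb E\,\mathcal I_s^\pm(c)\,ds$, where $\mathcal I_s^\pm$ are the positive and negative parts. By the last two facts and (3.6), $D^-$ is integrable with compact support.

By proposition 3.1, (3.6) and Tonelli's theorem, the even moments of $D^+$ are finite. Consequently $D^+-D^-$ has the same moments as $ND(\cdot/N)$. The latter function decays exponentially, so its even moments show that $D^+$ has an exponential moment. The two Fourier transforms are then analytic in a strip, and they coincide. Thus

$$N\,D(c)=\frac1\pi\int_0^{p_1}\mathbb E\,\mathcal I_s(Nc)\,ds\qquad\text{for almost every }c.$$

Since $D$ is continuous and $\Lambda$ is non-decreasing, $D(c)\ge0$ whenever $\Lambda(c)\ge C$.

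A convex function is an increasing limit of affine functions plus non-negative combinations of the functions $(\cdot-c)_+$. If it is affine on $[0,c_*]$, only $c\ge c_*$ are needed. This proves theorem 1.1 and the first part of theorem 1.2.

For the second part, let $v_i$ be independent standard Gaussian vectors in $\mathbb R^N$. When $f(0)=0$,

$$\mathbb E\,\mathrm{Tr}f(P_N)=\mathbb E\,\mathrm{Tr}f\Big(\frac1N\sum_{i\ge1}p_i\,v_iv_i'\Big).$$

This is a symmetric convex function of $(p_i)$, so averaging some coordinates cannot increase it. The averaged sequence has no jump at an index $k$ with $|N-k|<C$. Hence theorem 1.1 applies to $\widetilde P$. □

## 5.2 Proof of corollaries 1.3 and 1.4

By (1.1) and (1.3), $\int D=\mathrm{Tr}(P^2)/(2N)$. Take $\Theta$ with density proportional to $D$.

If $x^2|f''(x)|\le1$, then $-\log\pm f$ are convex. So $|\mathsf B(f)|\le\mathsf B(-\log)$, with equality for $f=\log$. Bartlett's decomposition gives

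$$\mathbb E\log\det P_N=\log\det P+\sum_{j=N-r+1}^N\mathbb E\log(\chi_j^2/N).$$

The measure $\mu_{P,N}/r$ is the free multiplicative convolution of $\mu_{I,N}/r$ with the spectral distribution of $P$. Logarithmic means add under this operation, so

$$\int\log\,d\mu_{P,N}=\log\det P+\int_{N-r}^N\log(t/N)\,dt .$$

The bound $\mathbb E\log\chi_j^2\ge\log(j-1)$ completes the proof of corollary 1.3.

For corollary 1.4, take $P=I+A/\sqrt N$ and let $N\to\infty$ with $r$ fixed. Then $\sqrt N(P_N-I)$ converges in law to $A+\mathcal H$. In (1.2) put $z=1+\zeta/\sqrt N$ and $1/\mathcal G=1+\omega/\sqrt N$. Then $\mathrm{Im}\,\omega\ge\mathrm{Im}\,\zeta$, and the equation converges to

$$\zeta=\omega+\mathrm{Tr}(\omega-A)^{-1}.$$

The rescaled Cauchy transform of $\mu_{P,N}$ converges to $\mathrm{Tr}(\omega-A)^{-1}$, which is the Cauchy transform of $r(\mu_A\boxplus\mathrm{sc}_r)$; see [4]. The rescaled second moments are bounded on both sides. So (1.4) passes to the limit for the functions $(\cdot-c)_+$, and this suffices since the means agree. □

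## 5.3 Proof of proposition 1.5

Take $P=\mathrm{diag}(1,\epsilon)$ and $f(x)=t/(t+x)$ with $t>0$. Then

$$f(P_N)_{22}\overset{law}=1-\frac\epsilon N\,v_2'\Big(t+\frac{v_1v_1'+\epsilon\,v_2v_2'}N\Big)^{-1}v_2,\qquad\int f\,d\mathsf M_{22}=\frac1{1-\epsilon\,\mathcal G(-t)}.$$

As $\epsilon\to0$,

$$\mathbb Ef(P_N)_{22}-\int f\,d\mathsf M_{22}=-\frac\epsilon N\Big[\mathbb E\,\frac1{t+\chi_N^2/N}-\int\frac{\mu_{1,N}(dx)}{t+x}\Big]+o(\epsilon).$$

As $t\to0$ the bracket tends to $\frac N{N-2}-\frac N{N-1}>0$. So the difference is negative for suitable $t$ and $\epsilon$.

In the complex case the last term of (1.1) is absent, so $\int D=0$. But $D(c)>0$ beyond the support of $\mu_{P,N}$. Hence $D$ takes negative values. □

# A Appendix

## A.1 Proof of lemma 2.1

Let $u<v$ and $\delta:=\theta_v-\theta_u\in(0,\theta_v)$. We have $\sin\delta=b(v-u)\gamma_u\gamma_v$ and $\mathrm{Im}\int_\omega^\infty g_ug_v=-\delta/(v-u)$. Hence

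$$\mathcal B(g_u,g_v)=-\frac{\delta-\sin\delta\cos\delta}{v-u}=-\frac23\,\frac{\phi(\delta)\sin^3\delta}{v-u},$$

which is the first formula.

Comparison with $\sin^3\delta=3\int_0^\delta\sin^2t\cos t\,dt$ gives $\phi(\delta)\ge1$ and $\phi(\delta)\cos\delta\le1$. The first inequality is the lower bound on $\kappa$. Together they imply

$$0\le(\log\phi)'(\delta)=\frac3{\sin\delta}\Big(\frac1{\phi(\delta)}-\cos\delta\Big)\le3\tan\frac\delta2\le3\tan\frac{\theta_v}2 .$$

Therefore

$$\gamma_v^{-1}\,\partial_v\log\kappa=3\cos\theta_v+\sin\theta_v\,(\log\phi)'(\delta)\in[\,3\cos\theta_v,\ 3\,].$$

The case $v<u$ follows by reflection about $a$, and the case $v=u$ by continuity. □

## A.2 Proof of lemma 2.2

We begin with (2.3). Put $\ell:=1/\gamma_u\le R/K$, so that $u$ and $a$ are both $R+O(\ell)$.

Suppose $|u-v|\ge\ell/2$, and write

$$\Gamma_\lambda(u,v)=\tilde\kappa(u)\Big(\rho_v+\frac1{u-v}\Big)+\tilde\kappa(v)\Big(\rho_u-\frac1{u-v}\Big).\tag{A.1}$$

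The second term is non-negative, because $\rho_u\ge R/\ell^2\ge2/\ell$. In the first,

$$\rho_v+\frac1{u-v}=\gamma_v^2\Big(R+2a-u+\frac{\ell^2}{u-v}\Big)=\gamma_v^2\,(2R+O(\ell)).$$

Suppose instead $|u-v|<\ell/2$. Then lemma 2.1 gives

$$|\tilde\kappa[u,v]|=O(R\gamma_u)\,\kappa(\lambda,u)=O(1/K)\,R^2\gamma_v^2\,\kappa(\lambda,u).$$

Also $\tilde\kappa(u)\rho_v=(2+O(1/K))R^2\gamma_v^2\kappa(\lambda,u)$. The remaining term $\tilde\kappa(v)\rho_u$ is non-negative, and equals the previous one when $u=v$. This proves (2.3).

By (2.3), the bound (2.2) holds when $R\gamma_u\ge K_0$, for a universal $K_0$. In the remaining range, $\tau_u:=(R+u)\gamma_u\le1+2K_0$. So it suffices to prove the symmetric inequality

$$\Gamma_\lambda(u,v)\ge R\,\gamma_\lambda^3\,\gamma_u^2\gamma_v^2\,\max(\tau_u^{-2},\tau_v^{-2}).\tag{A.2}$$

By scaling and continuity, assume $R=1$ and $u<v$. Put $\beta:=2(1+a)>0$, so that $\gamma_u^{-2}=(1+u)^2-\beta u$. Define

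$$\zeta_u:=(1+u)\,\gamma_u^{-2}\,\kappa(\lambda,u)\ge\gamma_\lambda^3,\qquad B_+:=(1+u)(1+v)-\beta u,\qquad B_-:=(1+u)(1+v)-\beta v .$$

Then $B_+>0$, and (A.1) becomes

$$\frac{(v-u)\,\Gamma_\lambda(u,v)}{\gamma_u^2\gamma_v^2}=\frac v{1+v}\,\zeta_vB_+-\frac u{1+u}\,\zeta_uB_- .$$

We claim that $\zeta_vB_+\ge\zeta_uB_-$. We may assume $B_->0$. As $B_-$ is affine in $v$ and positive at $v=u$, it stays positive on the whole interval. Since

$$\sqrt{B_+B_-}\le\tfrac12(B_++B_-)=\mathrm{Re}\,(\omega-u)(\bar\omega-v)\le(\gamma_u\gamma_v)^{-1},$$

we have

$$\partial_v\log\frac{B_+}{B_-}=\frac{\beta\,\gamma_u^{-2}}{B_+B_-}\ge\beta\gamma_v^2 .$$

On the other hand, lemma 2.1 and $\tau_v\ge1$ give

$$\partial_v\log\zeta_v\ge\frac1{1+v}+2(v-a)\gamma_v^2-3\gamma_v=-\beta\gamma_v^2+\frac{(2\tau_v-1)(\tau_v-1)}{1+v}\ge-\beta\gamma_v^2 .$$

So $\zeta_vB_+/B_-$ is non-decreasing in $v$, which proves the claim. It follows that

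$$\frac{\Gamma_\lambda(u,v)}{\gamma_u^2\gamma_v^2}\ge\zeta_v\Big(1-\frac{\beta u}{(1+u)(1+v)}\Big).$$

The fraction is at most both $\beta u/(1+u)^2=1-\tau_u^{-2}$ and $\beta v/(1+v)^2=1-\tau_v^{-2}$. This gives (A.2). □

## A.3 Proof of lemma 2.3

By translation and scaling, take $\lambda=0$ and $\gamma_0=1$. Let $\epsilon_0=\epsilon^2$ and $I=[-\epsilon,\epsilon]$, so that $\nu(I^c)\le\epsilon$. Put

$$m_1:=\int_I\xi\,d\nu,\qquad m_2:=\int_I\xi^2\,d\nu,\qquad\mathcal E_{\rm far}:=\int_{I^c}\xi^2\kappa(0,\xi)\,d\nu .$$

By lemma 2.1, $\kappa(\xi,\xi')=(1+O(\epsilon))\,\kappa(\xi,0)$ for all real $\xi$ and all $\xi'\in I$. Since $\kappa(0,0)=1$, we get $\mathcal E_1=(1+O(\epsilon))m_2+\mathcal E_{\rm far}$.

The set $I\times I$ contributes at least $2m_2-2m_1^2-O(\epsilon)m_2$ to $\mathcal E_2$. On $I^c$ we have $|m_1|\le\epsilon^2\le\epsilon|\xi|$, so $I\times I^c$ and $I^c\times I$ together contribute at least $(2-O(\epsilon))\mathcal E_{\rm far}$. Hence

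$$\mathcal E_2-\mathcal E_1\ge(1-O(\epsilon))\,\mathcal E_1-2m_1^2 .$$

On $I$ we have $g_\xi=g_0(1+O(\epsilon))$. On $I^c$, the Cauchy–Schwarz inequality gives

$$\Big|\int_{I^c}\xi g_\xi\,d\nu\Big|^2\le\int_{I^c}\xi^2\gamma_\xi^3\,d\nu\int_{I^c}(1+|\xi|)\,d\nu\le2\epsilon\,\mathcal E_1 .$$

Thus $|m_1|\le|E|+O(\sqrt{\epsilon\,\mathcal E_1})$. We also have $m_1^2\le m_2\le(1+O(\epsilon))\mathcal E_1$, and therefore $m_1^2\le|E|^2+O(\sqrt\epsilon)\,\mathcal E_1$. Combining the last two bounds with weights $\frac34$ and $\frac54$ yields

$$\mathcal E_2-\mathcal E_1\ge\big(\tfrac14-O(\sqrt\epsilon)\big)\,\mathcal E_1-\tfrac54|E|^2 .$$

It remains to choose $\epsilon$ small. □
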